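# Polar Groups and the Strong Semismoothness of Metric Projectors over Invariant Norm Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Sun and Toh proved that the metric projectors over the epigraphs of the $l_1$, $l_\infty$, spectral and nuclear norms are calmly B-differentiable and strongly semismooth. Each of these norms is the support function of an orbit of a compact group. We determine the groups for which their theorem holds. Let $G$ be a compact group of orthogonal transformations of a finite dimensional space, with $-I\in G$. Consider the norms obtained from support functions of $G$-orbits by finitely many sums and maxima. The projectors over the epigraphs of all these norms are strongly semismooth if and only if $G$ is polar, and the same holds for calm B-differentiability. If $G$ is not polar, one of these projectors has, at some point, a first order remainder of exact order $3/2$.

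The positive half follows from a transfer principle valid for all compact orthogonal groups and, more generally, for smooth equidistant partitions. For the proximal mapping of an invariant closed proper convex function, the two remainders on a ball of radius $r$ are determined, up to $O(r^2)$, by the function induced on the metric quotient.

**Key Words:** matrix cones, metric projectors, semismoothness, polar representations

**AMS subject classifications:** 65K05, 90C25, 49J52, 57S15

## 1 Introduction

We begin with the class of cones to be studied. Let $V$ be a finite dimensional real Euclidean space, and let $G$ be a compact subgroup of $O(V)$ with Lie algebra $\mathfrak g$. The support function of the orbit $Ga$ is
$$h_a(x):=\max_{g\in G}\langle x,ga\rangle .$$
These functions are called max filters in [5]. Since norms are even, we assume $-I\in G$ whenever norms are discussed. Let $\mathcal N(G)$ be the set of norms of the form
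$$f=\max_{1\le i\le p}\ \sum_{j=1}^q h_{a_{ij}},\qquad a_{ij}\in V. \tag{1}$$
We call them *orbit norms*. Our subject is the metric projector over the cone $\operatorname{epi}f=\{(t,x)\mid t\ge f(x)\}$.

The group $G$ is *polar* [8] if some subspace $\Sigma$, called a *section*, meets every orbit and satisfies $\langle\xi y,z\rangle=0$ for all $\xi\in\mathfrak g$ and $y,z\in\Sigma$. Here are some examples.

**The norms of matrix cone programming.** The group $O(m)\times O(n)$ is polar on $\mathbb R^{m\times n}$, and the diagonal matrices form a section. The spectral, nuclear and Ky Fan norms are of the form $h_a$. The $l_1$ and $l_\infty$ norms arise in the same way from the signed permutations of the entries, and the Frobenius norm arises from $O(mn)$. These groups are also polar.

**Rotations and symmetric spaces.** The group $SO(n)\times SO(n)$ is polar on $\mathbb R^{n\times n}$, and $h_I$ is the support function of $\operatorname{conv}SO(n)$. More generally, isotropy representations of symmetric spaces are polar. They include skew-symmetric matrices, quaternionic matrices and simple Euclidean Jordan algebras.

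**One-sided invariance.** If $O(m)$ acts on $\mathbb R^{m\times n}$ from the left, then $h_A(X)=\|XA^T\|_*$. This action is not polar when $m,n\ge2$ (Remark 2).

Ding, Sun and Toh [13] obtained closed forms, directional derivatives, differentiability criteria, calm B-differentiability and strong semismoothness for the projectors over the $l_1$, $l_\infty$, spectral and nuclear norm cones. Analogous results for the semidefinite cone and for Löwner operators on Euclidean Jordan algebras are due to Sun and Sun [25, 26].

The strongest extension that we know is the theory of spectral operators of Ding, Sun, Sun and Toh [11, 12]. It transfers $\rho$-order B-differentiability and G-semismoothness from a symmetric vector mapping to products of spaces of real or complex Hermitian and rectangular matrices; see also [10]. Its proofs use the perturbation theory of eigenvalues and singular values. For abstract decomposition systems, formulas for subgradients and projections are available [4, 18], but we know of no corresponding result on orders of semismoothness. Semialgebraic projectors are always semismooth [2], yet their order can be arbitrarily small, even for slices of the semidefinite cone [6].

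We prove the following.

- If two compact orthogonal groups, or two smooth equidistant partitions, have isometric quotients, then the proximal mappings of corresponding closed proper convex functions have the same remainders up to $O(r^2)$ (Theorem 3.1).
- For every polar group, the conclusions of [13] hold for each invariant closed proper convex function that is polyhedral on a section (Theorem 4.1).
- Polarity cannot be weakened. For every nonpolar $G$ containing $-I$, some $f\in\mathcal N(G)$ has a projector that is neither $\rho$-order B-differentiable nor $\rho$-order G-semismooth for any $\rho>1/2$ (Theorem 4.2).

Theorem 3.1 concerns proximal mappings, whereas [12] also treats other spectral operators. For proximal mappings, it contains the transfer of orders in [12], compares the remainders themselves, and needs no spectral decomposition.

Several ideas from geometry are used. Mendes [19] showed, by means of slopes, that convexity of an invariant closed set is a property of the metric quotient. Smoothness of isometries between quotients is studied in [1]. Contraction towards a leaf is Molino's homothetic transformation [21]. The focal point argument in Section 4 is related to that of Di Scala and Olmos [9]. Other characterizations of polar groups through convex hulls of orbits or through $h_a$ appear in [15, 20].

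Section 2 contains preliminaries, Section 3 proves the transfer principle, and Section 4 treats polar and nonpolar groups. Section 5 concludes the paper.

The following notation is used throughout.

- $B(x,r)$ is an open ball, and "smooth" means $C^\infty$.
- $\Pi_S$ is the nearest point mapping of a closed set $S$.
- $\partial\Phi$ is Clarke's generalized Jacobian of a Lipschitz mapping $\Phi$.
- $G_x$ is the stabilizer of $x$, and $N_x:=(\mathfrak gx)^\perp$ is the normal space of $Gx$ at $x$.

## 2 Preliminaries

For a Lipschitz mapping $\Phi$, put
$$\omega_\Phi(x;r):=\sup\{\|\Phi(y)-\Phi(x)-A(y-x)\|\mid y\in B(x,r),\ A\in\partial\Phi(y)\}.$$
By the definition of $\partial\Phi$, the supremum is unchanged if we use only differentiability points $y$ and $A=\Phi'(y)$. If $\Phi$ is directionally differentiable at $x$, put
$$\beta_\Phi(x;r):=\sup_{\|u\|<r}\|\Phi(x+u)-\Phi(x)-\Phi'(x;u)\|.$$

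**Definition 2.1** *Let $0<\rho\le1$. The mapping $\Phi$ is $\rho$-order G-semismooth at $x$ if $\omega_\Phi(x;r)=O(r^{1+\rho})$, and G-semismooth if $\omega_\Phi(x;r)=o(r)$. It is $\rho$-order B-differentiable at $x$ if it is directionally differentiable there and $\beta_\Phi(x;r)=O(r^{1+\rho})$.*

*Calm B-differentiability is the case $\rho=1$. Strong semismoothness means directional differentiability together with $1$-order G-semismoothness.*

We use Clarke's chain rule [7, Section 2.6] in the following form: along a smooth curve $\gamma$, one has $(\Phi\circ\gamma)'\in\partial\Phi(\gamma)\gamma'$ almost everywhere. The next fact is standard.

**Lemma 2.1** *If $\Phi$ is $\rho$-order G-semismooth at $x$, then it is $\rho$-order B-differentiable at $x$.*

**Proof.** For small $u$, the chain rule bounds the derivative of $s\mapsto(\Phi(x+su)-\Phi(x))/s$ by $Cs^{\rho-1}\|u\|^{1+\rho}$ for almost every $s\in(0,1]$. Integrate this bound. □

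For a closed proper convex function $f$, let
$$e_f(y):=\min_z\{f(z)+\tfrac12\|z-y\|^2\},$$
and let $P_f(y)$ be the minimizer. The proximal mapping $P_f$ is nonexpansive, and $\nabla e_f=\mathrm{id}-P_f$. If $f$ is the indicator function of a set $K$, then $P_f=\Pi_K$.

### 2.1 Smooth equidistant partitions

**Definition 2.2** *A partition of $V$ into closed embedded smooth submanifolds, called leaves and not necessarily connected, is a smooth equidistant partition if:*

*(i) for every leaf $L$, the function $\operatorname{dist}(\cdot,L)$ is constant on each leaf;*

*(ii) every vector tangent to a leaf at a point $x$ extends to a smooth vector field near $x$ that is everywhere tangent to the leaves.*

The orbits of a compact group $G\subseteq O(V)$ form such a partition, with the vector fields $y\mapsto\xi y$. So does a singular Riemannian foliation with closed leaves [21].

The set $X$ of leaves is a metric space under the distance $d$ between leaves. The quotient map $\pi:V\to X$ is nonexpansive, and it has the lifting property
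$$\forall\,y\in V,\ \zeta\in X\quad\exists\,z\in\pi^{-1}(\zeta):\quad\|y-z\|=d(\pi y,\zeta). \tag{2}$$
In particular, $\pi(B(x,r))=B(\pi x,r)$.

For a real function $u$ on a metric space, let
$$\operatorname{lip}u(y):=\limsup_{z\to y}\frac{|u(z)-u(y)|}{d(z,y)},$$
with value zero at isolated points. Nonexpansiveness and (2) give
$$\operatorname{lip}(\bar u\circ\pi)(y)=\operatorname{lip}\bar u(\pi y). \tag{3}$$
At a differentiability point, the left side is $\|\nabla(\bar u\circ\pi)(y)\|$.

**Lemma 2.2** *Let $M$ be a closed embedded smooth submanifold, and let $p\in M$ and $x\in V$ satisfy*
$$\|z-x\|^2\ge\|p-x\|^2+\|z-p\|^2\quad\forall\,z\in M. \tag{4}$$
*Then $\Pi_M$ is single-valued and smooth near $x$, and $\nabla(\frac12\operatorname{dist}(\cdot,M)^2)=\mathrm{id}-\Pi_M$ there.*

**Proof.** By (4), the nearest points in $M$ to $y$ tend to $p$ as $y\to x$. Also by (4), the function $\|\cdot-x\|^2$ on $M$ has a positive definite Hessian at $p$. Apply the implicit function theorem to the stationarity condition. □

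Condition (4) always holds when $x=p$.

### 2.2 Polar groups

Every normal space $N_x$ meets every orbit, because a maximizer of $\langle x,\cdot\rangle$ over an orbit lies in $N_x$. For a section $\Sigma$, put $W:=\{g|_\Sigma\mid g\in G,\ g\Sigma=\Sigma\}$. The following facts are classical [8, 22]. The Appendix gives a proof that allows $G$ to be disconnected.

**Proposition 2.1** *Let $G$ be polar with section $\Sigma$.*

*(i) $N_y=\Sigma$ for all $y$ in a dense subset of $\Sigma$.*

*(ii) $W$ is finite, and $\operatorname{dist}(y,Gz)=\operatorname{dist}(y,Wz)$ for $y,z\in\Sigma$. Thus $\Sigma/W$ and $V/G$ are isometric.*

*(iii) For $x\in\Sigma$, the subspace $\Sigma$ is a section for the action of $G_x$ on $N_x$.*

We also use the restriction theorem [22, 27]: for a connected polar group, every $W$-invariant polynomial on a section is the restriction of an invariant polynomial on the whole space.

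## 3 Proximal mappings over isometric quotients

Let $V$ and $\widehat V$ carry smooth equidistant partitions with isometric quotients. We identify both quotients with one metric space $X$ and write $\pi$ and $\widehat\pi$ for the quotient maps.

**Theorem 3.1** *Let $\varphi:X\to(-\infty,+\infty]$ be such that $f=\varphi\circ\pi$ and $\widehat f=\varphi\circ\widehat\pi$ are closed, proper and convex. Write $P=P_f$ and $\widehat P=P_{\widehat f}$. Suppose that $\pi x=\widehat\pi\widehat x$. Then $\pi P(x)=\widehat\pi\widehat P(\widehat x)$, and there are $C,r_0>0$ with the following properties.*

*(i) For $0<r\le r_0$,*
$$|\omega_P(x;r)-\omega_{\widehat P}(\widehat x;r)|\le Cr^2.$$

*(ii) $P$ is directionally differentiable at $x$ if and only if $\widehat P$ is so at $\widehat x$. In that case, for $0<r\le r_0$,*
$$|\beta_P(x;r)-\beta_{\widehat P}(\widehat x;r)|\le Cr^2.$$

*The constants depend only on the partitions and the points $x,\widehat x,P(x),\widehat P(\widehat x)$. In particular, G-semismoothness, $\rho$-order G-semismoothness and $\rho$-order B-differentiability, for $0<\rho\le1$, each hold for $P$ at $x$ if and only if they hold for $\widehat P$ at $\widehat x$.*

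By [19], applied to epigraphs, convexity of one of $f,\widehat f$ implies convexity of the other. The proof does not need this fact.

**Proof.** We express both remainders, up to $O(r^2)$, through slopes of functions on $X$. Each construction in $V$ is also made in $\widehat V$. All constants depend only on the data named in the theorem.

**Step 1: removing a smooth part.** By (2), $e_f=\bar e\circ\pi$, where
$$\bar e(\zeta)=\min_{\theta\in X}\{\varphi(\theta)+\tfrac12d(\theta,\zeta)^2\}.$$
For $\zeta=\pi y$, every minimizer $\theta$ lifts to a minimizer in $V$, so $\theta=\pi P(y)$. The same holds in $\widehat V$, which proves the first assertion.

Put $p=P(x)$, and let $L$ and $M$ be the leaves through $x$ and $p$. Strong convexity gives
$$f(z)+\tfrac12\|z-x\|^2\ge f(p)+\tfrac12\|p-x\|^2+\tfrac12\|z-p\|^2 .$$
Since $f$ is constant on $M$, condition (4) holds. Thus $\Pi_M$ and $\Pi_L$ are smooth near $x$.

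Define
$$w:=f(p)+\tfrac12\operatorname{dist}(\cdot,M)^2-e_f .$$
Then $w=\bar w\circ\pi$, where
$$\bar w=\varphi(\pi p)+\tfrac12d(\cdot,\pi p)^2-\bar e$$
is the same for both spaces. Near $x$, the gradient
$$F:=\nabla w=P-\Pi_M \tag{5}$$
is Lipschitz. The definition of $e_f$ shows that $w\ge0$. Also $w(x)=0$, so $w=0$ on $L$. Hence $F=0$ on $L$ near $x$.

**Step 2: estimates along $L$.** We claim that, for $y\in V$ and $q\in L$ near $x$, for $\tau\in T_qL$ and for $A\in\partial F(y)$,
$$|\langle F(y),\tau\rangle|\le C\|y-q\|^2\|\tau\|,\qquad\|A\tau\|\le C\|y-q\|\,\|\tau\|. \tag{6}$$

Choose vector fields as in Definition 2.2(ii) whose values at $x$ form a basis of $T_xL$. A combination $Z$ of these fields, with constant coefficients of size $O(\|\tau\|)$, satisfies $Z(q)=\tau$. We have
$$\langle F,Z\rangle\equiv0,\qquad\|F(y)\|\le C\|y-q\|,\qquad\|Z(y)-\tau\|\le C\|y-q\|\,\|\tau\|.$$
The first estimate in (6) follows.

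At a differentiability point of $F$, the Hessian $F'(y)$ is symmetric. Differentiating $\langle F,Z\rangle\equiv0$ therefore gives
$$F'(y)Z(y)=-Z'(y)^TF(y).$$
This proves the second estimate for $A=F'(y)$. Limits and convex combinations give it for all $A$.

**Step 3: contraction towards $L$.** Fix a small $r_0$. For $y\in B(x,r_0)$ and $s\in[0,1]$, write
$$q=\Pi_L(y),\qquad\nu=y-q,\qquad y_s=q+s\nu.$$
Then $\|\nu\|\le\|y-x\|$ and $\|q-x\|\le2\|y-x\|$.

Put $\delta=\|\nu\|=d(\pi y,\pi x)$. We claim that $\pi y_s$ is the unique $\theta\in X$ with
$$d(\theta,\pi x)=s\delta,\qquad d(\theta,\pi y)=(1-s)\delta. \tag{7}$$
The point $\pi y_s$ satisfies (7) by nonexpansiveness and the triangle inequality. Conversely, let $\theta$ satisfy (7). By (2), there are $z\in\pi^{-1}(\theta)$ and $q^*\in L$ with $\|y-z\|=(1-s)\delta$ and $\|z-q^*\|=s\delta$. Then $\|y-q^*\|\le\delta$, so $q^*=q$. Equality in the triangle inequality forces $z=y_s$.

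Thus $\pi y_s=c_s(\pi y)$, where $c_s$ is defined by the metric of $X$ alone. Define
$$w_s(y):=s^{-2}w(y_s)\quad(0<s\le1),$$
$$m(y):=\langle F(y),\nu\rangle-2w(y)=\frac{d}{ds}\Big|_{s=1^-}w(y_s)-2w(y).$$
It follows that $w_s=\bar w_s\circ\pi$ and $m=\bar m\circ\pi$ on $B(x,r_0)$. The functions $\bar w_s$ and $\bar m$ on $B(\pi x,r_0)$ are the same for $V$ and $\widehat V$.

**Step 4: proof of (i).** Let $F$ be differentiable at $y\in B(x,r_0)$. The range of $\Pi_L'(y)$ lies in $T_qL$, so (6) gives
$$\nabla m(y)=F'(y)\nu-F(y)-\Pi_L'(y)^TF(y)=F'(y)\nu-F(y)+O(\|\nu\|^2).$$
Since $L$ is smooth, $q-x=\tau+O(\|y-x\|^2)$ with $\tau\in T_qL$ and $\|\tau\|\le2\|y-x\|$. By (6),
$$F'(y)(q-x)=O(\|y-x\|^2).$$
Using (5), $F(x)=0$ and the smoothness of $\Pi_M$, we obtain
$$P(y)-P(x)-P'(y)(y-x)=-\nabla m(y)+O(\|y-x\|^2). \tag{8}$$

The function $m$ is Lipschitz, and the points $y$ under consideration have full measure. Hence the supremum of $\|\nabla m(y)\|$ over these points in $B(x,r)$ is the Lipschitz constant of $m$ on that ball. This constant also equals $\sup_{B(x,r)}\operatorname{lip}m$. By (3) and (8),
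$$\omega_P(x;r)=\sup_{B(\pi x,r)}\operatorname{lip}\bar m+O(r^2).$$
The same formula holds for $\widehat P$, which proves (i).

**Step 5: proof of (ii).** By (6), applied at $y_s$, we have uniformly in $s\in(0,1]$
$$\nabla w_s(y)=s^{-1}F(y_s)+(1-s)s^{-2}\Pi_L'(y)^TF(y_s)=s^{-1}F(y_s)+O(\|\nu\|^2). \tag{9}$$

We next replace $y_s$ by $x+s(y-x)$. Consider the curve
$$\gamma(t)=\Pi_L(x+t(q-x)),\qquad0\le t\le1,$$
in $L$. It has length $O(\|q-x\|)$ and ends at $q$. The chain rule and (6) give
$$\|F(q+s\nu)-F(\gamma(s)+s\nu)\|\le Cs\|\nu\|\,\|q-x\|.$$
The mapping $t\mapsto\gamma(t)-x-t(q-x)$ vanishes at $0$ and $1$, and its second derivative is $O(\|q-x\|^2)$. Its value at $s$ is therefore $O(s\|q-x\|^2)$. Since $F$ is Lipschitz,
$$F(y_s)=F(x+s(y-x))+O(s\|y-x\|^2). \tag{10}$$

Put $\Delta_s(u):=(P(x+su)-P(x))/s$. Equations (5), (9) and (10) yield, uniformly in $s\in(0,1]$,
$$\Delta_s(u)=\nabla w_s(x+u)+\Pi_M'(x)u+O(\|u\|^2).$$
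Define $b(s,t;r):=\sup_{\|u\|<r}\|\Delta_s(u)-\Delta_t(u)\|$. By (3),
$$b(s,t;r)=\sup_{B(\pi x,r)}\operatorname{lip}(\bar w_s-\bar w_t)+O(r^2).$$
The corresponding quantity $\widehat b$ for $\widehat P$ therefore satisfies
$$|b(s,t;r)-\widehat b(s,t;r)|\le Cr^2\qquad(0<s,t\le1,\ 0<r\le r_0). \tag{11}$$

Let $\ell:=\limsup_{s,t\downarrow0}b(s,t;1)$, and define $\widehat\ell$ likewise. The mappings $\Delta_s$ are nonexpansive and vanish at $0$, so their pointwise convergence is uniform on bounded sets. Hence $P$ is directionally differentiable at $x$ exactly when $\ell=0$.

Since $b(s,t;r)=r\,b(sr,tr;1)$, inequality (11) gives $r|\ell-\widehat\ell|\le Cr^2$ for all small $r$. Thus $\ell=\widehat\ell$. When both vanish, take $s=1$ and let $t\downarrow0$ in (11). This proves (ii). □

The error term $Cr^2$ cannot be removed. The unit disc and the interval $[-1,1]$ correspond under $\mathbb R^2/O(2)\cong\mathbb R/O(1)$. At an exterior point, the remainders have order $r^2$ for the disc and vanish for the interval.

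## 4 Projections over the epigraphs of orbit norms

### 4.1 The polar case

**Theorem 4.1** *Let $G\subseteq O(V)$ be compact and polar with section $\Sigma$, and let $f$ be $G$-invariant, closed, proper and convex. Put $P=P_f$, and let $P_\Sigma$ be the proximal mapping of $f|_\Sigma$ in $\Sigma$. Let $x\in\Sigma$.*

*(i) $P(gx)=gP_\Sigma(x)$ for all $g\in G$.*

*(ii) The conclusions of Theorem 3.1 hold for $P$ and $P_\Sigma$ at $x$.*

*(iii) Every direction can be written as $\xi x+k\sigma$ with $\xi\in\mathfrak g$, $k\in G_x$ and $\sigma\in\Sigma$. If $P_\Sigma$ is directionally differentiable at $x$, then*
$$P'(x;\xi x+k\sigma)=\xi P_\Sigma(x)+kP_\Sigma'(x;\sigma). \tag{12}$$

*(iv) $P$ is differentiable at $x$ if and only if $P_\Sigma$ is.*

*(v) If $f|_\Sigma$ is polyhedral, then $P$ is calmly B-differentiable and strongly semismooth at every point of $V$.*

Part (i) is the familiar reduction formula, compare [4, 18]. It is included for completeness.

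**Proof.** By Proposition 2.1(ii), Theorem 3.1 applies to the $G$-orbits in $V$ and the $W$-orbits in $\Sigma$. This gives (ii). By Step 1 of that proof, the two Moreau envelopes agree on $\Sigma$. Hence $P(x)=P_\Sigma(x)$, and equivariance gives (i).

(iii) The decomposition follows from $V=\mathfrak gx\oplus N_x$ and Proposition 2.1(iii). We have
$$\exp(t\xi)k(x+t\sigma)=x+t(\xi x+k\sigma)+O(t^2).$$
By (i), the value of $P$ at the left side is $\exp(t\xi)kP_\Sigma(x+t\sigma)$. Since $P$ is Lipschitz and $kP(x)=P(x)$, differentiation at $t=0^+$ gives (12).

(iv) Necessity follows by restriction to $\Sigma$. Conversely, suppose that $\Lambda=P_\Sigma'(x)$ exists. It is symmetric because $P_\Sigma$ is a gradient, and it commutes with the elements of $W$ that fix $x$.

Let $H$ be the identity component of $G_x$. By Proposition 2.1(i) and (iii), $\Sigma$ is a normal space of an $H$-orbit in $N_x$, so it is a section for $H$. The restriction theorem extends $\frac12\langle\Lambda\sigma,\sigma\rangle$ to an $H$-invariant quadratic form $\psi$ on $N_x$.

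The gradient $\nabla\psi$ is normal to the $H$-orbits. By Proposition 2.1(i) and continuity, it maps $\Sigma$ into $\Sigma$. Hence $\nabla\psi(k\sigma)=k\Lambda\sigma$ for $k\in H$. Formula (12) now reads
$$P'(x;\xi x+u)=\xi P(x)+\nabla\psi(u)\qquad(u\in N_x).$$
This is linear in the direction. Since $P$ is Lipschitz, it is differentiable at $x$.

(v) The mapping $P_\Sigma$ is piecewise affine [23, Proposition 12.30]. Near $x$, the mapping $u\mapsto P_\Sigma(x+u)-P_\Sigma(x)$ is therefore positively homogeneous. Both of its remainders vanish for small $r$. Apply (ii), and use equivariance to reach the other points of $V$. □

**Remark 1** For $a\in\Sigma$, Proposition 2.1(ii) gives
$$h_a|_\Sigma=\max_{g\in W}\langle\cdot,ga\rangle, \tag{13}$$
which is polyhedral. Moreover, $\Pi_{\operatorname{conv}Ga}=\mathrm{id}-P_{h_a}$. So the projector over the convex hull of any orbit of a polar group is calmly B-differentiable and strongly semismooth.

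This applies to $\operatorname{conv}SO(n)$. Its projector is not a spectral operator in the sense of [11], because it does not commute with multiplication by reflections. This set and the other polar orbitopes of [17] are spectrahedra [17, 24]. They therefore give positive cases of Question 1 in [6], which asks which slices of the semidefinite cone have strongly semismooth projectors.

### 4.2 The nonpolar case

For a nonpolar group, we first find a linear combination of support functions whose zero set has a cusp.

**Proposition 4.1** *Let $G\subseteq O(V)$ be compact and not polar. There is an open ball $U$ such that $h_a$ is smooth on $U$ for every $a\in U$. Furthermore, there are $x\in U$, a finite linear combination $D$ of these functions, and $e,\eta\in V$ such that, with $Q:=\nabla^2D(x)$,*
$$D(x)=0,\quad\nabla D(x)=0,\quad Q\succeq0,\quad Qe=0,\quad\langle Q\eta,\eta\rangle>0,\quad D'''(x)(e,e,e)<0. \tag{14}$$

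**Proof.** We use the principal orbit and slice theorems [3, Chapters IV and VI]. Near a principal orbit, the orbits form a smooth family of embeddings of one compact manifold, and $G_x$ fixes $N_x$ pointwise. These orbits have tubular neighborhoods of a common radius.

Choose a ball $U$ about a principal point, with diameter smaller than that radius, such that all its orbits belong to this family. Let $k$ be their dimension. For $a\in U$, the mapping $\Pi_{Ga}$ is smooth on $U$. Also $\Pi_{Ga}(y)=a$ whenever $y\in U$ and $y-a\in N_a$. Since
$$2h_a(y)=\|y\|^2+\|a\|^2-\operatorname{dist}(y,Ga)^2,$$
the function $h_a$ is smooth on $U$, with $\nabla h_a=\Pi_{Ga}$. Let $\mathcal H:=\operatorname{span}\{h_a\mid a\in U\}$.

**Step 1: a Hessian formula.** Let $x\in U$ and $e\in N_x$, and put $x_t=x+te$. Skew-symmetry of the elements of $\mathfrak g$ gives $e\in N_{x_t}$. Hence, for small $s,t$,
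$$\Pi_{Gx_t}(x_s)=x_t,\qquad h_{x_t}(x_s)=\langle x_s,x_t\rangle. \tag{15}$$

Choose $\xi_1,\dots,\xi_k\in\mathfrak g$ such that the vectors $\xi_ix$ are an orthonormal basis of $\mathfrak gx$. Define
$$J_t:=[\xi_1x_t\ \cdots\ \xi_kx_t]=J_0+tE.$$
For small $t$, the columns of $J_t$ form a basis of $\mathfrak gx_t$.

The matrix $S:=J_0^TE$ is symmetric, because
$$\langle\xi_ix,\xi_je\rangle-\langle\xi_jx,\xi_ie\rangle=\langle[\xi_i,\xi_j]x,e\rangle=0.$$
Write $E=J_0S+\Theta$, so that $J_0^T\Theta=0$ and $E^TE=S^2+\Theta^T\Theta$.

Since $G_x$ fixes $e$, we have $\Theta=0$ exactly when $\mathfrak ge\perp N_x$. The vectors $e\in N_x$ with this property form a subspace. It is a proper subspace, since otherwise $N_x$ would be a section.

Now differentiate the identities $\langle\xi_iy,\Pi_{Gx_t}(y)\rangle=0$ at $y=x_s$. This gives $J_s^T\Pi_{Gx_t}'(x_s)=J_t^T$. The range of $\Pi_{Gx_t}'(x_s)$ lies in that of $J_t$. Consequently,
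$$\nabla^2h_{x_t}(x_s)=J_t(J_s^TJ_t)^{-1}J_t^T. \tag{16}$$

**Step 2: $\mathcal H$ is infinite dimensional on every ball $O\subseteq U$.** Suppose that its restriction to $O$ is finite dimensional. Take $x\in O$ and $e\in N_x$ with $\Theta\ne0$. Put
$$T_t:=(J_t^TJ_t)^{-1}E^TJ_t .$$
Since $E^TJ_t$ is symmetric, $T_t$ has real eigenvalues. Arranged in order, they are continuous functions $\tau_j(t)$. Taking traces in (16), we get
$$\operatorname{Tr}\nabla^2h_{x_t}(x_s)=\operatorname{Tr}(I+(s-t)T_t)^{-1}=\sum_{j=1}^k\frac1{1+(s-t)\tau_j(t)} .$$

As $t$ varies, these rational functions of $s$ span a finite dimensional space. So they have only finitely many poles in total. Each nonzero $\tau_j(t)$ produces the pole $t-1/\tau_j(t)$. There is no cancellation, since summands with the same pole are identical.

It follows that the continuous function $\tau_j(t)/(1-t\tau_j(t))$ takes finitely many values for small $t$, and so is constant. Thus $\tau_j(t)=\tau_j(0)/(1+t\tau_j(0))$. Since $T_0=S$, we obtain
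$$\frac{d}{dt}\Big|_{t=0}\operatorname{Tr}T_t=-\operatorname{Tr}S^2 .$$
On the other hand,
$$T_t=(I+2tS+O(t^2))^{-1}\big(S+t(S^2+\Theta^T\Theta)\big)=S+t(\Theta^T\Theta-S^2)+O(t^2).$$
Therefore $\operatorname{Tr}\Theta^T\Theta=0$, a contradiction.

**Step 3: a function that starts at order three.** Let $j_x^l\psi$ denote the list of partial derivatives of $\psi$ at $x$ of orders $0,\dots,l$. We claim that there are $x\in U$ and $D_2\in\mathcal H$ with
$$j_x^2D_2=0,\qquad D_2'''(x)\ne0.$$

Suppose not. Choose a point at which $\dim j_x^2\mathcal H$ is maximal. There are a ball $O$ about this point and $\psi_1,\dots,\psi_n\in\mathcal H$ such that the $j_x^2\psi_i$ form a basis of $j_x^2\mathcal H$ for every $x\in O$. For any $\psi\in\mathcal H$ we can write
$$j_x^2\psi=\sum_ic_i(x)\,j_x^2\psi_i \tag{17}$$
with smooth coefficients $c_i$.

For fixed $x$, apply our supposition to $\psi-\sum_ic_i(x)\psi_i$. It shows that (17) also holds with $j_x^3$ in place of $j_x^2$. Differentiating (17) then gives $\sum_i\partial_lc_i(x)\,j_x^2\psi_i=0$ for each coordinate $l$. So the $c_i$ are constant, and the $\psi_i$ span $\mathcal H$ on $O$. This contradicts Step 2.

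**Step 4: construction of $D$.** Fix $x$ and $D_2$ from Step 3. Differentiating $\langle\nabla D_2(y),\xi y\rangle=0$ twice at $x$ gives $D_2'''(x)(\xi x,\cdot,\cdot)=0$. Hence the cubic form $D_2'''(x)(e,e,e)$ is not identically zero on $N_x$.

Choose $e\in N_x$ such that this form is nonzero and $\Theta\ne0$. After changing the sign of $e$ if necessary, the value of the form is negative.

For a small $t>0$, put
$$D_1:=h_{x_t}+h_{x_{-t}}-2h_x .$$
Since $h_a(y)$ is convex in $a$, we have $D_1\ge0$. By (15), $D_1(x_s)=0$ for all small $s$. Consequently $D_1(x)=0$ and $\nabla D_1(x)=0$. The Hessian $Q:=\nabla^2D_1(x)$ is positive semidefinite with $Qe=0$, and $D_1'''(x)(e,e,e)=0$.

Choose $\eta\in N_x$ with $v:=\Theta^T\eta\ne0$. Then $J_{\pm t}^T\eta=\pm tv$ and $J_0^T\eta=0$. By (16),
$$\langle Q\eta,\eta\rangle=t^2\big\langle[(I+tS)^{-1}+(I-tS)^{-1}]v,v\big\rangle>0 .$$
Thus $D:=D_1+D_2$ satisfies (14). □

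We can now prove the main result.

**Theorem 4.2** *Let $G$ be a compact subgroup of $O(V)$ with $-I\in G$.*

*(i) If $G$ is polar, then for every $f\in\mathcal N(G)$ the projector $\Pi_{\operatorname{epi}f}$ is calmly B-differentiable and strongly semismooth at every point. The same is true for the dual norm of $f$.*

*(ii) If $G$ is not polar, then there are $f\in\mathcal N(G)$, $\bar z\in\mathbb R\times V$ and $c,C>0$ such that $\Pi:=\Pi_{\operatorname{epi}f}$ is differentiable at $\bar z$ and*
$$c\,r^{3/2}\le\beta_\Pi(\bar z;r)\le C\,r^{3/2}\quad\text{for all small }r>0. \tag{18}$$
*In particular, for every $\rho>1/2$, the mapping $\Pi$ is neither $\rho$-order B-differentiable nor $\rho$-order G-semismooth at $\bar z$.*

**Proof.** (i) Let $G$ act trivially on $\mathbb R$. Then $\mathbb R\times\Sigma$ is a section in $\mathbb R\times V$. In (1) we may take all $a_{ij}\in\Sigma$, so (13) shows that $\operatorname{epi}f\cap(\mathbb R\times\Sigma)$ is polyhedral. Apply Theorem 4.1(v) to the indicator function of $K=\operatorname{epi}f$.

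The epigraph of the dual norm is the dual cone $K^*$. The assertion for it follows from Moreau's identity $\Pi_{K^*}(z)=z+\Pi_K(-z)$.

(ii) Take $U,x,D,e,\eta$ from Proposition 4.1. Write $D=f_1-f_2$, where $f_1$ and $f_2$ are nonnegative combinations of functions $h_a$ with $a\in U$. Add to both the sum of the $h_a$ over a basis of $V$ contained in $U$. Since $h_a\ge|\langle a,\cdot\rangle|$, the functions $f_1,f_2$ are now norms, and they are smooth on $U$. Since $\lambda h_a=h_{\lambda a}$ for $\lambda\ge0$,
$$f:=\max\{f_1,f_2\}\in\mathcal N(G).$$

Put
$$K=\operatorname{epi}f,\qquad K_1=\operatorname{epi}f_1,\qquad v=\nabla f_1(x)=\nabla f_2(x),\qquad\bar z=(f(x)-1,\ x+v).$$
Then $K\subseteq K_1$, and both cones project $\bar z$ to $(f(x),x)$. The convex set $K_1$ has a smooth boundary near $(f(x),x)$. Hence $\Pi_{K_1}$ is smooth near $\bar z$, and the kernel of $\Lambda:=\Pi_{K_1}'(\bar z)$ is the normal line $\mathbb R(-1,v)$.

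**The upper bound.** Since $Q\succeq0$,
$$0\le f(y)-f_1(y)=\max\{0,-D(y)\}\le C\|y-x\|^3$$
for $y$ near $x$. Let $\|z-\bar z\|<r$, and put $p=\Pi_K(z)$ and $p_1=\Pi_{K_1}(z)=(f_1(y),y)$. Then $\|y-x\|<r$, so the point $(f(y),y)\in K$ lies within $Cr^3$ of $p_1$. As $p\in K_1$, the projection inequality gives
$$\|p-p_1\|^2\le\|z-p\|^2-\|z-p_1\|^2=O(r^3).$$
Thus $\Pi_K=\Pi_{K_1}+O(r^{3/2})$ on $B(\bar z,r)$. It follows that $\Pi_K'(\bar z)=\Lambda$, and the upper bound in (18) holds.

**The lower bound.** Put
$$\alpha=\tfrac12\langle Q\eta,\eta\rangle>0,\qquad\kappa=-\tfrac16D'''(x)(e,e,e)>0.$$
For $t\downarrow0$ and $0\le s\le2\sqrt{\kappa/\alpha}\;t^{3/2}$, Taylor's formula and (14) give
$$D(x+te+s\eta)=\alpha s^2-\kappa t^3+O(t^{7/2}).$$
By the intermediate value theorem, $D$ has a zero $y_t=x+te+s_t\eta$ with
$$s_t=\big(\sqrt{\kappa/\alpha}+o(1)\big)t^{3/2}.$$
At this point, $\nabla D(y_t)=s_tQ\eta+O(t^2)$.

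Both $\nabla f_1(y_t)$ and $\nabla f_2(y_t)$ are subgradients of $f$ at $y_t$. Hence the two points
$$z_i:=\big(f(y_t)-1,\ y_t+\nabla f_i(y_t)\big),\qquad i=1,2,$$
have the same projection $(f(y_t),y_t)$ onto $K$. They also satisfy $\|z_i-\bar z\|\le C_1t$ for some constant $C_1$.

Let $R(z):=\Pi_K(z)-\Pi_K(\bar z)-\Lambda(z-\bar z)$. Then
$$R(z_2)-R(z_1)=\Lambda\big(0,\nabla D(y_t)\big)=s_t\Lambda(0,Q\eta)+O(t^2).$$
The vector $(0,Q\eta)$ is nonzero and is not a multiple of $(-1,v)$, so $\Lambda(0,Q\eta)\ne0$. Therefore $\max_i\|R(z_i)\|\ge c_1t^{3/2}$ for some $c_1>0$. Taking $t=r/(2C_1)$ proves the lower bound in (18).

The last assertion follows from (18) and Lemma 2.1. □

**Remark 2** Let $O(m)$ act on $\mathbb R^{m\times n}$ from the left, with $m,n\ge2$. For symmetric $S_1,S_2$, the matrices $XS_1$ and $XS_2$ lie in $N_X$, and
$$\langle\xi XS_1,XS_2\rangle=\tfrac12\operatorname{Tr}\big(X^T\xi X\,(S_1S_2-S_2S_1)\big).$$
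Such commutators span the skew-symmetric matrices. So this expression is nonzero for suitable $\xi,S_1,S_2$ whenever $\operatorname{rank}X\ge2$. By Proposition 2.1(i), the action is not polar.

Consequently, for suitable matrices $A_i$ and $B_j$, the conclusions of [13] fail for a norm as simple as
$$\max\Big\{\sum_i\|XA_i^T\|_*,\ \sum_j\|XB_j^T\|_*\Big\}.$$
Theorem 3.1 still applies to this action. For $m\ge n$, padding with zero rows induces an isometry $\mathbb R^{n\times n}/O(n)\cong\mathbb R^{m\times n}/O(m)$. Hence the orders for a left invariant norm are those of its restriction to $n\times n$ matrices.

**Remark 3** Theorem 3.1 does not require a group. For example, it covers the inhomogeneous isoparametric families of [14], extended radially, whose quotient is that of $\mathbb R^2$ by a dihedral group.

Equidistance alone, however, is not enough. Nonsmooth equidistant partitions are discussed in [16], and the following one serves our purpose. Take the cone $K$ of Theorem 4.2(ii). Put $\mathcal C=K\times\mathbb R\times\{0\}$, let $\mathcal C^\circ$ be its polar cone, and define
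$$\lambda(y)=\big(\|\Pi_{\mathcal C}(y)\|,\ \|\Pi_{\mathcal C^\circ}(y)\|\big).$$
Moreau's decomposition gives $\|\lambda(y)\|=\|y\|$ and $\langle y,z\rangle\le\langle\lambda(y),\lambda(z)\rangle$. Thus $\lambda$ is nonexpansive.

Every $y$ can be written as $\lambda_1(y)u+\lambda_2(y)v$ with orthogonal unit vectors $u\in\mathcal C$ and $v\in\mathcal C^\circ$. The two added coordinates supply $u$ or $v$ when a component vanishes. For $a,b\ge0$, the point $au+bv$ has $\lambda$-value $(a,b)$ and is at distance $\|\lambda(y)-(a,b)\|$ from $y$.

The level sets of $\lambda$ are therefore equidistant, with quotient $\mathbb R^2_+\cong\mathbb R^2/\{\pm1\}^2$. The cone $\mathcal C$ corresponds to a coordinate axis in $\mathbb R^2$, whose projector is linear. Yet $\Pi_{\mathcal C}$ is not strongly semismooth.

## 5 Conclusions

Within the class of orbit norms, the theorem of Ding, Sun and Toh holds for every norm of a compact orthogonal group containing $-I$ exactly when that group is polar. For any compact orthogonal group, the orders up to one of an invariant proximal mapping can be read from the metric quotient.

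Theorem 4.2(ii) is a statement about the class $\mathcal N(G)$, and individual norms of a nonpolar group may still have strongly semismooth projectors. We have not determined which ones do. Nor have we determined the worst order over $\mathcal N(G)$ for a given nonpolar group, beyond showing that it is at most $1/2$.

## 6 Appendix

**Proof of Proposition 2.1:** (i) The map $G\times\Sigma\to V$, $(g,y)\mapsto gy$, is onto. By Sard's theorem, it is a submersion at some point. Thus $\mathfrak gy+\Sigma=V$ for some $y\in\Sigma$. This is a maximal rank condition on a matrix that is linear in $y$, so it holds on a dense open subset of $\Sigma$. There $N_y=\Sigma$. We call such points regular.

(ii) An element $\xi\in\mathfrak g$ that preserves $\Sigma$ vanishes on $\Sigma$, since $\xi\Sigma\perp\Sigma$. So the compact group $W$ has dimension zero and is finite.

Let $y,z$ be regular, and let $gz$ be a point of $Gz$ nearest to $y$. It maximizes $\langle y,\cdot\rangle$ over $Gz$, so $gz\in N_y=\Sigma$. Hence $\Sigma\subseteq N_{gz}=g\Sigma$, which gives $g|_\Sigma\in W$. This proves the distance formula for regular pairs, and continuity gives it for all pairs.

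(iii) Clearly $\Sigma\subseteq N_x$, and the orthogonality condition is inherited from $G$. Let $u\in N_x$ be so small that $x$ is the unique point of $Gx$ nearest to $x+u$. By (ii), there is $g\in G$ with
$$g(x+u)\in\Sigma,\qquad\|g(x+u)-x\|=\|u\|.$$
Then $g^{-1}x$ is also a nearest point to $x+u$, so $g\in G_x$. It follows that $gu=g(x+u)-x\in\Sigma$. By scaling, every $G_x$-orbit in $N_x$ meets $\Sigma$. □
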